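# A Tight Worst-Case Rate for Declining Bid Prices in Network Revenue Management with Customer Choice Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract:** The refined linear program of Kunnumkal and Topaloglu (2008) produces bid prices that are computed in advance and decline toward departure. Its multipliers are chosen to make an upper bound small. We ask how much prices of this form can earn when they are chosen for revenue instead. Consider $m$ legs with at least $k\ge2$ seats each, where an itinerary takes at most one seat per leg. For every choice model, some declining schedule loses at most a fraction $O(\sqrt{\ln(mk)/k})$ of the optimal expected revenue, however ties are broken. Conversely, for every $m$ and every sufficiently large $k$, there is an instance on which every precomputed schedule loses a fraction $\Omega(\min\{1,\sqrt{\ln(mk)/k}\})$. The instance has only single-leg itineraries, logit choice and time dependent arrival probabilities. Thus, no fixed capacity, however large, drives the worst-case loss below a certain positive constant on networks of unbounded size. The cause is customer choice, which lets one sellout trigger another. With independent demands, the dependence on $m$ disappears.

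**Keywords:** revenue management; customer choice; bid prices; depth-robust graphs

## 1. INTRODUCTION

A bid price policy controls an airline network with one number per flight leg. When customers choose among itineraries, the policy subtracts the bid prices from the fares and offers the feasible set with the largest expected margin. The prices are computed ahead of the sales that they govern, so the policy reacts to these sales only when a leg sells out.

Kunnumkal and Topaloglu [18] obtain time dependent bid prices by relaxing the capacity constraints of the dynamic program. The price of a leg is the sum of its future Lagrange multipliers, so it can only fall as departure approaches. They select the multipliers that minimize an upper bound. In their experiments, this bound improves on the earlier linear program of [11, 20] by less than 1%, and the two sets of prices nearly coincide early in the horizon in the example that they plot. Nevertheless, the revenues of the two policies differ by as much as 12%.

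This contrast suggests studying the policies themselves. How much of the optimal revenue can be collected by some choice of the multipliers, that is, by some declining schedule of bid prices? In this article, we determine the worst-case loss up to a constant factor for every number of legs and all sufficiently large capacities. An arbitrarily small decline is enough to coordinate the offer sets. What limits the policy is its reaction to a sellout. It may replace a lost itinerary with one that sells much faster, exhaust a second leg, and continue in this way through a large part of the network.

Several lines of work are related. Talluri and van Ryzin [22] prove that constant bid prices are asymptotically optimal with independent demands and continuously distributed fares. Jasin and Kumar [15] give lower bounds for bid prices derived from a linear program. Under customer choice, the asymptotically optimal policy of Liu and van Ryzin [20] and the constant regret logit policy of Li, Wang and Zhang [19] prescribe offer sets directly. Fadin and Topaloglu [9] study whether such policies need randomization. Kunnumkal and Talluri [17] show that affine approximations tighten the earlier bound by a factor of at most $1+1/k$.

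The closest results concern posted prices. For one resource with $k$ units, a static price has worst-case loss of order $\sqrt{\ln k/k}$ against hindsight [4, 12, 14]. Ehsani et al. [7] obtain constant factor guarantees from declining prices under random arrival order. Adaptive mechanisms can achieve loss $O(1/\sqrt k)$ for any number of items [2], and Chawla et al. [3] show that static pricing is strictly harder with several items than with one. The rate $\sqrt{\ln m/k}$ also appears in online linear programming [1, 6], where the lower bounds use unknown demand and requests for many resources at once. In our lower bound, demand is known, each sale takes one seat, and the benchmark is the optimal online policy.

Our contributions are as follows. (1) We show that the prices of [18], used without recomputation and with a fixed rule for ties, can asymptotically lose a factor arbitrarily close to $L+1/L$ with $L$-leg itineraries, for infinitely many $L$. (2) For any choice model, we construct declining prices with relative loss at most $\sqrt{2\ln(mk)/k}+1/k$ under every rule for ties. With stationary demand and a mild regularity condition, $m$ markdowns suffice for asymptotic optimality. (3) For large $k$, we prove a matching lower bound under the logit model with time dependent arrivals. It applies to all precomputed prices, declining or not, and on large networks it survives periodic recomputation.

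Section 2 sets up the problem. Section 3 examines the prices from the two linear programs. Section 4 constructs better declining prices. Section 5 proves the lower bound, using a graph that is constructed in Appendix A.

## 2. PROBLEM FORMULATION

There is a set $\mathcal L$ of $m$ legs and a set $\mathcal J$ of itineraries. Leg $i$ has integer capacity $c_i\ge k\ge1$. Itinerary $j$ has fare $r_j\ge0$, takes $a_{ij}\in\{0,1\}$ seats on leg $i$, and uses between one and $L$ legs. The periods are $1,\dots,\tau$. If set $\mathcal S$ is offered in period $t$, then at most one sale occurs, and itinerary $j\in\mathcal S$ is sold with probability $P_{jt}(\mathcal S)$, independently of the past. We write

$$R_t(\mathcal S)=\sum_{j\in\mathcal S}r_jP_{jt}(\mathcal S),\qquad Q_{it}(\mathcal S)=\sum_{j\in\mathcal S}a_{ij}P_{jt}(\mathcal S),$$

and let $Q_t(\mathcal S)$ be the vector with entries $Q_{it}(\mathcal S)$. A set is feasible if none of its itineraries uses a sold out leg. The optimal total expected revenue is $V$.

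Demands are *independent* if $P_{jt}(\mathcal S)=p_{jt}$ for $j\in\mathcal S$. Under the *logit model*, customer types have disjoint consideration sets. An arriving customer who is offered the subset $\mathcal S$ of its consideration set buys $j\in\mathcal S$ with probability $\rho_j/(1+\sum_{j'\in\mathcal S}\rho_{j'})$, where $\rho_j$ is the weight of itinerary $j$.

Letting each $h_t$ range over the probability distributions on offer sets, the deterministic linear program with right side $b$ is

$$Z(b)=\max\Big\{\sum_t\sum_{\mathcal S}R_t(\mathcal S)h_t(\mathcal S)\ :\ \sum_t\sum_{\mathcal S}Q_t(\mathcal S)h_t(\mathcal S)\le b\Big\}.\tag{1}$$

We write $Z_{LP}=Z(c)$. The offer probabilities of any policy are feasible, so $V\le Z_{LP}$; see [11]. The refined linear program of [18] replaces the capacity constraints with

$$\sum_{s<t}\sum_{\mathcal S}Q_{is}(\mathcal S)h_s(\mathcal S)+\sum_{\mathcal S}\mathbf 1(j\in\mathcal S)\,a_{ij}\,h_t(\mathcal S)\le c_i\qquad\forall\,i,j,t.\tag{2}$$

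Its optimal objective value $\zeta_{LP}$ also satisfies $V\le\zeta_{LP}$ [18, Propositions 1 and 3].

A *schedule* is a sequence $\Lambda=(\Lambda_1,\dots,\Lambda_\tau)$ of vectors in $\mathbb R^m$. In period $t$, its bid price policy offers a solution to

$$\max\{R_t(\mathcal S)-\Lambda_t\cdot Q_t(\mathcal S)\ :\ \mathcal S\text{ is feasible}\}.\tag{3}$$

We let $\underline B(\Lambda)$ and $\overline B(\Lambda)$ be the smallest and largest expected revenues of this policy over all rules for breaking ties, including rules that depend on the history. The schedule is *declining* if $\Lambda_1\ge\dots\ge\Lambda_\tau\ge0$.

Multipliers $\alpha_{ijt}\ge0$ for constraints (2) give the schedule $\Lambda_{it}=\sum_{s>t}\sum_j\alpha_{ijs}$ that is used in [18, Section 6.3]. These are exactly the declining schedules with $\Lambda_\tau=0$. Setting the last price to zero never reduces $\underline B$, so every revenue guarantee that we prove for declining schedules is attained by some choice of multipliers.

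An instance is *stationary* if the probabilities do not depend on $t$, in which case we drop this index. A superscript $\theta$ then refers to the problem with capacities $\theta c$ and $\theta\tau$ periods. We have $Z^\theta_{LP}=\theta Z_{LP}$ and $V^\theta=Z^\theta_{LP}-o(\theta)$; see [11].

## 3. BID PRICES FROM THE DETERMINISTIC LINEAR PROGRAMS

In this section, we show that the multipliers that minimize the bound can be a poor choice for the policy. With independent demands, a *fixed rule for ties* specifies once, for each itinerary, whether it is opened when its margin is zero. The example uses projective planes, the standard source of integrality gaps in hypergraph matching [10].

**PROPOSITION 1:** Let $L$ be 1, 2 or one more than a prime power, and let $\eta>0$. There is a stationary instance with independent demands and $L$-leg itineraries that has the following property for all large $\theta$. Under any fixed rule for ties, every constant schedule, and every schedule obtained from optimal multipliers for (2), earns at most $\big((L+1/L)^{-1}+\eta\big)V^\theta$.

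**PROOF:** Let $n=L^2-L+1$. There is a system of $n$ points and $n$ lines in which each line has $L$ points, each point lies on $L$ lines, and any two lines meet. The points are the legs, with $c_i=1$. Fix an integer $M>n$. Line $l\in\{1,\dots,n\}$ carries a cheap itinerary with fare 1 and an expensive itinerary with fare $M/n$. Their expected demands over $\tau$ periods are $M^{2l}$ and $1/M$, where $\tau$ is large enough for the request probabilities to sum to at most one.

Revenue equals total sales plus $M/n-1$ times expensive sales. In problem (1), these two quantities are at most $n\theta/L$ and $n\theta/M$. Both bounds are attained by selling $\theta/L$ on each line, including all expensive demand. Therefore, $Z^\theta_{LP}=\theta(L+1/L-n/M)$.

A constant schedule accepts every feasible request from a fixed set $\mathcal A$. If $\mathcal A$ has no cheap itinerary, then it earns at most $\theta$. Otherwise, let $j$ be the cheap itinerary in $\mathcal A$ with the largest line index $l$. Let $O$ count the requests for other members of $\mathcal A$ that precede the $\theta$th request for $j$, extending the arrivals beyond the horizon if needed. Then

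$$\mathbb E\,O\le\theta\,\frac{nM^{2l-2}+n/M}{M^{2l}}\le\frac{2n\theta}{M^2}.$$

If the $\theta$th request falls beyond the horizon, then the other itineraries sell at most $O$ in total. If it does not, then $j$ sells at least $\theta-O$. Every itinerary uses one of the $L$ legs of line $l$, so the others sell at most $LO$. In all cases, the expected revenue is at most $\theta(1+2L/M)$.

Now consider an optimal solution to the refined linear program, and let $w_{it}$ be its expected remaining capacity on leg $i$ at the start of period $t$. Constraints (2) give $w_{it}\ge0$, so each leg sells at most $\theta+1$. If $\Delta$ is the unserved expensive demand, then

$$Z^\theta_{LP}-o(\theta)=V^\theta\le\zeta^\theta_{LP}\le Z^\theta_{LP}+n/L-(M/n-1)\Delta,$$

so $\Delta=o(\theta)$. If $w_{it}\le1$, then leg $i$ has at most two expected sales from period $t$ on. Since $\Delta=o(\theta)$, such a period must be among the last $o(\theta)$. Before these periods, all constraints (2) are slack, their optimal multipliers vanish, and the schedule is constant. It therefore earns at most $\theta(1+2L/M)+o(\theta)$. The result follows by taking $M$ large. □

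## 4. AN ALTERNATIVE CHOICE OF DECLINING BID PRICES

Problem (1) generally mixes sets that are tied at its dual prices, and constant prices cannot convey the proportions. In this section, we convey them through a small decline. We say that $\lambda\in\mathbb R^m$ *enforces* $\mathcal S$ in period $t$ if every maximizer of $R_t-\lambda\cdot Q_t$ over all subsets of $\mathcal J$ has the same $R_t$ and $Q_t$ as $\mathcal S$.

### 4.1. General Demand

Perturbing rewards to remove ties is a familiar device [1, 5]. Here only the leg prices may be perturbed, and they must remain monotone. The next lemma first builds in a strict decline, which leaves room for a second, arbitrary perturbation.

**LEMMA 2:** For any $b\ge0$ and $\eta>0$, problem (1) has a feasible solution $h$ with objective value at least $Z(b)-\eta$ and the following property. Whenever $h_t(\mathcal S_t)>0$ for all $t$, there is a declining schedule such that $\Lambda_t$ enforces $\mathcal S_t$ for all $t$.

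**PROOF:** Let $e$ be the vector of ones and $g_t=\gamma(\tau+1-t)e$, where $\gamma>0$ and $\gamma\tau\,e\cdot b\le\eta$. Replace $R_t(\mathcal S)$ in (1) with $R_t(\mathcal S)-g_t\cdot Q_t(\mathcal S)$. This lowers the value of every feasible solution by between 0 and $\eta$. Hence an optimal solution $h$ to the modified problem has original value at least $Z(b)-\eta$.

Let $u\ge0$ be optimal dual prices for the modified problem. By complementary slackness, $h_t$ is supported on the family $\mathcal M_t$ of maximizers of $R_t-(u+g_t)\cdot Q_t$. On this family, $R_t$ is an affine function of $Q_t$. Without changing expected revenue or consumption, we may therefore assume that $h_t$ uses only members of $\mathcal M_t$ whose vector $Q_t$ is a vertex of $\operatorname{conv}\{Q_t(\mathcal S):\mathcal S\in\mathcal M_t\}$.

Given $\mathcal S_1,\dots,\mathcal S_\tau$, choose $d_t$ so that $Q_t(\mathcal S_t)$ is the unique minimizer of $d_t\cdot q$ over this polytope. For small $\gamma'>0$, the vectors $\Lambda_t=u+g_t+\gamma'd_t$ are positive and declining, and all maximizers at $\Lambda_t$ lie in $\mathcal M_t$. Thus, $\Lambda_t$ enforces $\mathcal S_t$. □

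Randomized rounding now gives the guarantee.

**PROPOSITION 3:** For every instance, there is a declining schedule with

$$\underline B(\Lambda)\ge\Big(1-\sqrt{2\ln(mk)/k}-1/k\Big)Z_{LP}.$$

With independent demands, $m$ can be replaced by $L$.

**PROOF:** Let $\epsilon=\sqrt{2\ln(mk)/k}$. We may assume that $k\ge2$, $\epsilon<1$ and $Z_{LP}>0$. Take $h$ from Lemma 2 with $b=(1-\epsilon)c$ and $\eta=\epsilon Z_{LP}/k$. Mixing with the empty set shows that $Z(b)\ge(1-\epsilon)Z_{LP}$.

Fix sets $\mathcal S_t$ in the supports of $h_t$, a declining schedule that enforces them, and any rule for ties. If no leg is sold out at the start of period $s$, then let $\xi_{is}$ indicate a sale on leg $i$ in this period. Otherwise, let $\xi_{is}$ be a fresh Bernoulli variable with mean $Q_{is}(\mathcal S_s)$. In both cases, the conditional mean of $\xi_{is}$ given the past is $Q_{is}(\mathcal S_s)$. Hence $\xi_{i1},\xi_{i2},\dots$ are independent for each $i$, and

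$$\psi_{it}=\Pr\Big\{\sum_{s<t}\xi_{is}\ge c_i\Big\}$$

depends only on $\mathcal S_1,\dots,\mathcal S_{t-1}$. Considering the first leg to sell out, the probability of any sellout before period $t$ is at most $\sum_i\psi_{it}$. Therefore,

$$\underline B(\Lambda)\ge\sum_tR_t(\mathcal S_t)\Big(1-\sum_i\psi_{it}\Big).\tag{4}$$

Now draw the sets $\mathcal S_t$ independently from $h_t$. Then $\mathbb E\,\psi_{it}$ is the probability that a sum of independent Bernoulli variables with mean at most $(1-\epsilon)c_i$ reaches $c_i$. By the Chernoff bound,

$$\mathbb E\,\psi_{it}\le\big(e^{\epsilon}(1-\epsilon)\big)^{c_i}\le e^{-\epsilon^2k/2}=\frac1{mk}.$$

Since $\mathcal S_t$ and $\psi_{it}$ are independent, the right side of (4) has expectation at least

$$(1-1/k)\big((1-\epsilon)Z_{LP}-\eta\big)\ge(1-\epsilon-1/k)Z_{LP}.$$

Some realization is at least this large.

With independent demands, enforcement means that no itinerary with $p_{jt}>0$ has zero margin. The policy then accepts exactly the feasible requests in $\mathcal S_t$, even after a sellout. Letting $\xi_{is}$ indicate a request for a member of $\mathcal S_s$ that uses leg $i$, we can replace (4) with

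$$\underline B(\Lambda)\ge\sum_t\sum_{j\in\mathcal S_t}p_{jt}r_j\Big(1-\sum_ia_{ij}\psi_{it}\Big).$$

The innermost sum has at most $L$ nonzero terms, so the same argument applies with $\epsilon=\sqrt{2\ln(Lk)/k}$. □

### 4.2. Stationary Demand

For stationary instances, a much simpler schedule is asymptotically optimal. Its price vectors lie on one line and do not depend on $\theta$. Fix a vector $d$ with positive entries such that $d\cdot Q(\mathcal S)\ne d\cdot Q(\mathcal S')$ whenever $Q(\mathcal S)\ne Q(\mathcal S')$. Almost every positive vector qualifies.

**PROPOSITION 4:** Consider a stationary instance and $\eta>0$.

(a) There is an optimal solution to problem (1) with $b=c$ that offers sets $\mathcal S_0,\dots,\mathcal S_n$ for total durations $h_0,\dots,h_n$, where $n\le m$, together with $u\ge0$ and $s_0>\dots>s_n>0$, such that $u+s_ld$ enforces $\mathcal S_l$ for every $l$. These price vectors are within $\eta$ of one vector of optimal dual prices.

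(b) Suppose also that deleting itineraries with zero purchase probability from an offer set never changes the other purchase probabilities. The schedule that charges $u+s_ld$ for $\theta h_l$ periods, up to rounding, in the order $l=0,\dots,n$, satisfies $\underline B(\Lambda)\ge Z^\theta_{LP}-O(\sqrt\theta)$.

**PROOF:** Let $H(\lambda)=\max_{\mathcal S}\{R(\mathcal S)-\lambda\cdot Q(\mathcal S)\}\ge0$. The optimal dual prices minimize $\Phi_0(u)=c\cdot u+\tau H(u)$ over $u\ge0$. For $\gamma>0$, let $u^\gamma$ minimize

$$\Phi_\gamma(u)=c\cdot u+\frac\tau\gamma\int_0^\gamma H(u+sd)\,ds$$

over $u\ge0$. The minimizers exist and are bounded, since $\Phi_\gamma(u)\ge c\cdot u$ and $\Phi_\gamma(0)\le\tau H(0)$.

By the choice of $d$, two sets with different $Q$ tie for at most one $s$. Thus, for all but finitely many $s$, the vector $u^\gamma+sd$ enforces a set $\mathcal S(s)$, and $H$ has gradient $-Q(\mathcal S(s))$ there. By dominated convergence, the optimality conditions for $u^\gamma$ read

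$$\frac\tau\gamma\int_0^\gamma Q_i(\mathcal S(s))\,ds\le c_i,\qquad\text{with equality if }u_i^\gamma>0.\tag{5}$$

Along a sequence $\gamma\to0$, the vectors $u^\gamma$ converge to some $\pi$. This vector minimizes $\Phi_0$, since $\Phi_\gamma\to\Phi_0$ uniformly. Far enough along the sequence, all prices $u^\gamma+sd$ with $s\in[0,\gamma]$ are within $\eta$ of $\pi$, each $\mathcal S(s)$ is a maximizer at $\pi$, and $u_i^\gamma>0$ whenever $\pi_i>0$. By complementary slackness, the mixture in (5) is then optimal.

Restrict the linear program, written in terms of total durations, to the sets $\mathcal S(s)$ with $s>0$. It has $m+1$ constraints, so a basic optimal solution uses at most $m+1$ sets. This proves (a).

For (b), delete the itineraries with zero purchase probability from each $\mathcal S_l$. Let phase $l$ have $T_l$ periods, with $|T_l-\theta h_l|\le1$. As long as $\mathcal S_l$ is feasible in this phase, the policy has expected revenue $R(\mathcal S_l)$ and expected consumption $Q(\mathcal S_l)$. Let $F_l$ count the periods at the end of the phase in which $\mathcal S_l$ is infeasible.

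Let $\Xi$ be the largest absolute difference, over all legs and periods, between cumulative sales and the sum of their conditional expectations. Doob's inequality gives $\mathbb E\,\Xi=O(\sqrt\theta)$. If $F_l>0$, then a leg $i$ with $Q_i(\mathcal S_l)>0$ is sold out after $T_l-F_l$ periods of the phase. Hence

$$\theta c_i\le\sum_{l'<l}\big(T_{l'}Q_i(\mathcal S_{l'})+F_{l'}\big)+(T_l-F_l)Q_i(\mathcal S_l)+\Xi.$$

Since $\sum_{l'}T_{l'}Q_i(\mathcal S_{l'})\le\theta c_i+m+1$, we get

$$F_l\,Q_i(\mathcal S_l)\le m+1+\Xi+\sum_{l'<l}F_{l'}.$$

Induction on $l$ gives $\mathbb E\,F_l=O(\sqrt\theta)$. The expected revenue is at least $\sum_lR(\mathcal S_l)(T_l-\mathbb E\,F_l)=Z^\theta_{LP}-O(\sqrt\theta)$. □

On the instances of Proposition 1, these arbitrarily small markdowns improve revenue by a factor approaching $L+1/L$.

## 5. A MATCHING LOWER BOUND UNDER THE LOGIT MODEL

Inequality (4) gives up all revenue after the first sellout anywhere in the network. When each itinerary uses one leg, this looks wasteful, and one may expect to remove $m$ as we did for independent demands. In this section, we show that this is impossible. We write

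$$\delta(m,k)=\min\big\{1,\sqrt{\ln(mk)/k}\big\}.$$

Sellouts will spread along the arcs of a graph whose nodes are the legs. A leg can be shielded with a high price, but only by giving up its discount customers. We thus need a sparse graph in which shielding a small fraction of the nodes cannot break all long paths. Such graphs are called depth-robust and go back to Erdős, Graham and Szemerédi [8]. Parameters of the kind in the next lemma are due to Schnitger [21]. Appendix A proves the version that we use.

**LEMMA 5:** For every power of two $N$, there is a directed graph on $\{1,\dots,N\}$ with at most $20N$ arcs, each from a smaller node to a larger one, such that deleting any set of at most $N/16$ nodes leaves a path with at least $N^{1/100}$ nodes.

### 5.1. The Instance

Let $N$ be the largest power of two that is at most $m$, and take the graph of Lemma 5. Every leg has capacity $k\ge4$. Legs $1,\dots,N$ are the nodes, and the other legs are unused. Let $W=400kN$. The horizon consists of blocks $v=1,\dots,N$, each with $W$ regular periods followed by one closing period. The following customer types arrive in block $v$ only.

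- There are $k$ *discount types*, each arriving with probability $2/W$ in every regular period. Each considers its own itinerary on leg $v$, with weight 1. The $k$ fares are distinct and lie in $[1,2]$.
- For every arc $(u,v)$, an *arc type* arrives with probability $16k/W$ in every regular period. It considers its own *premium* itinerary on leg $u$, with fare $4W$ and weight $1/(W-1)$, and its own *standard* itinerary on leg $v$, with fare 3 and weight 1.
- A *closing type* arrives surely in the closing period. It considers one itinerary on leg $v$, with fare $2k$ and weight 1.

The arrival probabilities in each period sum to at most one. The best offer to an arc customer is the premium itinerary alone, which sells with probability $1/W$ and earns 4 in expectation. If leg $u$ is sold out and the price of leg $v$ is below 3, then rule (3) offers the standard itinerary, which sells with probability $1/2$.

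Let $U$ be the optimal expected revenue with unlimited seats. Then

$$2kN\le U\le3kN+64k\cdot20N=1283\,kN.$$

The *shortfall* of a type under a policy is its contribution to $U$ minus the expected revenue that the policy collects from it. Shortfalls are nonnegative, and their sum is $U$ minus the revenue of the policy.

A booking limit nearly attains $U$. Let $g=\lceil\sqrt k\rceil$. Never offer standard itineraries, stop discount sales on each leg after $k-g-1$ seats, and offer everything else whenever it is feasible. The discount demand on a leg has mean $k$ and variance at most $k$, so at most $g+1+\sqrt k$ discount sales are lost per leg in expectation. Closing customers always find a seat. A leg sells out only after at least $g$ premium sales. The expected number of premium sales in the whole network is at most $320kN/W<1$, so this has probability at most $1/g$. Therefore,

$$0\le U-V\le2N(g+1+\sqrt k)+U/g\le1300\,N\sqrt k.\tag{6}$$

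### 5.2. The Loss of a Precomputed Schedule

The next proposition shows that no schedule performs as well as the booking limit.

**PROPOSITION 6:** There are absolute constants $\beta>0$ and $k_0$ such that, for all $m\ge1$ and $k\ge k_0$, every schedule for the instance above satisfies

$$\overline B(\Lambda)\le\big(1-\beta\,\delta(m,k)\big)V.$$

**PROOF:** Fix a schedule and any rule for ties. Problem (3) separates over the types that can arrive in the current period. Define

$$\epsilon=\frac{\delta(N,k)}{40},\qquad q=\frac14e^{-4\epsilon^2k}=\frac14\max\big\{e^{-k/400},(Nk)^{-1/400}\big\},\qquad D=\Big\lceil\frac13\min\{N^{1/200},e^k\}\Big\rceil.$$

We take $k_0$ large enough that $\epsilon k\ge2$ and $De^{-k}\le1/2$.

*Step 1: Guarded legs lose discount sales.* For a regular period $t$ of block $v$, let $n_t$ be the number of discount fares of this block that strictly exceed $\Lambda_{vt}$. Let $\mu_v=\sum_tn_t/W\le k$. Call leg $v$ *guarded* if $\mu_v<(1-\epsilon)k$, and *exposed* otherwise.

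Fares below the price are closed, and at most one fare equals the price. Hence the discount types of a guarded leg have total shortfall at least $k-\mu_v-1\ge\epsilon k/2$.

*Step 2: Exposed legs can start a sellout.* Let $E_v$ be the event that leg $v$ is sold out before its closing period. We claim that, if $v$ is exposed, then $E_v$ has probability at least $q$ given any history before block $v$.

While the leg has seats, it sells one in period $t$ with conditional probability at least $p_t=n_t/W$. It is thus enough to show that $\Pr(A)\ge q$, where $A$ is the event that independent Bernoulli variables with means $p_t$ sum to at least $k$.

Let $\Pr'$ be the law with means $p_t'=p_tk/\mu_v$. A sum of independent Bernoulli variables whose mean is an integer has that integer as a median [16], so $\Pr'(A)\ge1/2$. The Cauchy–Schwarz inequality, together with $p_t\le1/2$ and $\mu_v\ge k/2$, gives

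$$\frac14\le\Pr(A)\prod_{t:\,p_t>0}\Big(1+\frac{(p_t'-p_t)^2}{p_t(1-p_t)}\Big)\le\Pr(A)\exp\Big(\frac{2(k-\mu_v)^2}{\mu_v}\Big)\le\Pr(A)\,e^{4\epsilon^2k}.$$

This proves the claim.

*Step 3: Exposed legs pass a sellout on.* Let $(u,v)$ be an arc with $v$ exposed. Since $\mu_v\ge k/2$ and $n_t\le k$, at least $W/2$ regular periods of block $v$ have $n_t\ge1$, and hence $\Lambda_{vt}<2$.

Suppose that $E_u$ has occurred. In each of these periods, the standard itinerary of this arc is offered as long as leg $v$ has seats, and it sells with probability $8k/W$. These probabilities sum to at least $4k$. By the Chernoff bound, $E_v$ has probability at least $1-e^{-k}$ given any history before block $v$ in which $E_u$ has occurred.

*Step 4: Long exposed paths lose closing sales.* We first check that $qD\ge\epsilon/12$. If $e^k\le N^{1/200}$, then $qD\ge1/12$. Otherwise, using $x^{1/200}\ge(\ln x)/200$,

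$$12\,qD\ge\Big(\frac Nk\Big)^{1/400}\ge\frac{(Nk)^{1/400}}{\sqrt k}\ge\sqrt{\frac{\ln(Nk)}{200\,k}}\ge\epsilon.$$

Consider a path of $D$ exposed nodes that ends at $v$. By Step 2, the event $E_u$ occurs for some $u$ on the path with probability at least $1-(1-q)^D\ge\epsilon/24$. Given the first such node, Step 3 shows that the sellout reaches $v$ with probability at least $1-De^{-k}\ge1/2$. Thus, $\Pr(E_v)\ge\epsilon/48$, and the closing type of block $v$ has shortfall at least $\epsilon k/48$.

*Step 5: One of the two losses is common.* Let $X$ be the set of guarded nodes, and let $Y$ be the set of nodes that end a path of $D$ exposed nodes. If $|X|+|Y|\le N/16$, then Lemma 5 gives a path of $D$ nodes that avoids $X\cup Y$. Its last node belongs to $Y$, a contradiction. Therefore, $|X|+|Y|>N/16$, and Steps 1 and 4 give

$$U-\overline B(\Lambda)\ge\frac{N\epsilon k}{768}.$$

We have $\epsilon\sqrt k\ge\sqrt{\ln k}/40$. For a sufficiently large absolute constant $k_0$, inequality (6) then yields $V-\overline B(\Lambda)\ge N\epsilon k/1000$. The result follows from $V\le1283\,kN$ and $\delta(N,k)\ge\delta(m,k)/2$. □

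Propositions 3 and 6 together answer our question.

**COROLLARY 7:** For $m\ge1$ and $k\ge k_0$, the worst-case relative loss of the best declining schedule, over all instances with $m$ legs and capacities at least $k$, lies between $\beta\,\delta(m,k)$ and $3\,\delta(m,k)$. This holds whether ties are broken in the best or the worst way. It remains true if all schedules are allowed, or if the instances are restricted to the logit model with single-leg itineraries and time dependent arrivals.

In particular, as $k\to\infty$, the worst-case loss vanishes if and only if $\ln m=o(k)$.

### 5.3. Recomputing and Raising the Bid Prices

The experiments in [18] compute the prices five times over the horizon. On large networks, this does not change the worst-case rate.

**PROPOSITION 8:** For $m$ at least an absolute constant, Proposition 6 holds, with adjusted constants, for policies that replace their schedule by an arbitrary function of the history at up to $m^{1/200}$ dates fixed in advance.

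**PROOF:** The dates divide the horizon into at most $3N^{1/200}$ stretches. Let $C$ be the set of blocks that do not lie within one stretch. For large $m$, we have $|C|\le N/32$. For any other block, whether its leg is guarded is known at the start of its stretch.

Let $X$ be the set of guarded nodes outside $C$. Let $Y$ be the set of nodes that end a path of $D$ exposed nodes whose blocks lie in a single stretch. Steps 1–4 apply conditionally on the history at the start of each stretch, so the total shortfall is at least $\mathbb E(|X|+|Y|)\,\epsilon k/48$.

A path with at least $N^{1/100}$ nodes that avoids $C$ has at least $N^{1/200}/3$, and hence at least $D$, consecutive nodes in one stretch. As in Step 5, we get $|X|+|Y|+|C|>N/16$ on every sample path. The shortfall is at least $N\epsilon k/1536$, and we conclude by (6). □

By Corollary 7, requiring prices to decline costs nothing in the worst-case rate. On a given instance, however, it can cost a constant fraction of the revenue at arbitrarily large capacities.

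**PROPOSITION 9:** For all $m$ and all sufficiently large $k$, there is a logit instance with single-leg itineraries and time dependent arrivals on which every declining schedule has $\overline B(\Lambda)\le(1-\beta\,\delta(m,k))V$, while some schedule has $\underline B(\Lambda)\ge(1-O(\sqrt{\ln k/k}))V$. The constants are absolute.

**PROOF:** Modify each block so that the discount types arrive during $W$ periods and the arc types arrive during the next $W$ periods, with the same probabilities as before. Define $\mu_v$ using the discount periods. Inequality (6) is unaffected. Under a declining schedule, the price of an exposed leg is below 2 in some discount period, and hence in all arc periods of its block. Thus, Step 3 still holds, and so does the rest of the proof of Proposition 6.

Now let $\epsilon'=2\sqrt{\ln k/k}$. Charge 0 for leg $v$ in $\lfloor(1-\epsilon')W\rfloor$ of its discount periods, and charge 4 at all other times. Standard itineraries are never sold, while premium and closing itineraries are offered whenever they are feasible.

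The discount and premium requests that this schedule admits on a leg, ignoring capacity, form a sum of independent Bernoulli variables with mean at most $(1-\epsilon')k+1$. A sellout requires at least $k-1$ such requests. By the Chernoff bound, this has probability at most $1/k$ for large $k$. The total shortfall is at most $2N(\epsilon'k+1)+U/k=O(\sqrt{\ln k/k})\,U$, and the result follows from $U\ge V$. □

## 6. CONCLUSIONS

We determined, up to constant factors and for large capacities, how much revenue the bid price policies of [18] can guarantee when their multipliers are chosen freely. On a fixed network, arbitrarily small markdowns give asymptotic optimality, although the multipliers that minimize the bound may fail to do so. On growing networks, the worst-case loss is of order $\min\{1,\sqrt{\ln(mk)/k}\}$, even when no itinerary connects two legs. A booking limit avoids this loss on our instance.

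Two limitations remain. The constants $1/\beta$ and $k_0$ are very large, so the lower bound identifies a rate and does not predict losses at airline scale. The lower bound also uses time dependent arrivals. We do not know whether the dependence on $m$ can be removed under stationary logit demand.

## APPENDIX A

### Proof of Lemma 5

The argument combines a multiscale random graph, similar in spirit to those in [13], with a counting step of the kind used in sample compression. The case $N=1$ is trivial. Let $N=2^n$ with $n\ge1$, and identify the nodes with $\{0,1\}^n$ in lexicographic order.

Draw a random arc $(u,v)$ as follows. Choose $s\in\{1,\dots,n\}$ and a common prefix of length $s-1$ uniformly. Give $u$ the next bit 0 and $v$ the next bit 1. Choose all remaining bits independently and uniformly. Then $u<v$, and the average of the laws of $u$ and $v$ is uniform.

We first show that, for any node set $X$ with $|X|\le N/16$ and any real function $f$ on the nodes that takes at most $N^{1/100}$ values,

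$$\Pr\{u\notin X,\ v\notin X,\ f(u)\ge f(v)\}\ge\frac14.\tag{7}$$

Given $s$ and the prefix, let $\sigma$ be the total variation distance between the laws of $f(u)$ and $f(v)$. Let $x$ be a uniform node. By Pinsker's inequality, the mutual information between $f(x)$ and $x_s$, given that $x$ has this prefix, is at least $\sigma^2/2$. By the chain rule, the averages of these informations sum over $s$ to the entropy of $f(x)$, which is at most $(n\ln2)/100$. Hence $\mathbb E\,\sigma^2\le(\ln2)/50<1/64$, and $\mathbb E\,\sigma\le1/8$.

Given $s$ and the prefix, $f(u)$ and $f(v)$ are independent. If they had the same law, then $f(u)\ge f(v)$ would hold with probability at least $1/2$. Therefore, $\Pr\{f(u)\ge f(v)\}\ge1/2-\mathbb E\,\sigma\ge3/8$. An endpoint lies in $X$ with probability at most $2|X|/N\le1/8$. This proves (7).

Now draw $20N$ independent arcs. Suppose that deleting some $X$ with $|X|\le N/16$ leaves only paths with fewer than $N^{1/100}$ nodes. Let $f(v)$ be the number of nodes on a longest remaining path that ends at $v$, and set $f=1$ on $X$. Then $f$ takes at most $N^{1/100}$ values, and no sampled arc satisfies the event in (7).

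For each $v$ with $f(v)>1$, select the last arc of such a longest path. The indices of the selected arcs form a set $F$ with $|F|\le N$. These arcs alone determine $f$, since $f(v)$ is also the number of nodes on the longest path to $v$ that uses only them.

Fix a pair $(X,F)$ and condition on the arcs indexed by $F$. If the function that they determine takes at most $N^{1/100}$ values, then, by (7), all other arcs avoid the event with probability at most $(3/4)^{19N}$. There are at most $2^N(20e)^N$ pairs $(X,F)$. The graph thus fails with probability at most $\big(40e\,(3/4)^{19}\big)^N<1$. Merging parallel arcs in a successful sample gives the required graph. □
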